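# A short proof of bulk ordering accuracy for long-tailed Poisson counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dyer and Owen justify their copula plot by showing that, in a Zipf–Mandelbrot–Poisson model of scale $N$, the expected amount of data misplaced across two fixed thresholds is $O(N^{-1})$ after normalization, with explicit constants. We prove their upward and downward bounds together from a single fourth moment calculation. The argument uses no Poisson tail estimates, integrals or Gamma functions. For fixed thresholds it gives the stronger rate $O(N^{-2})$, and it applies to any Poisson counts whose means are $N$ times a fixed square-summable sequence. We also give short proofs of their theorems on the margins of the saturation and bipartite preferential attachment models.

## 1 Introduction

Movies, songs and web pages are routinely ranked by how often they occur in a sample. The counts are noisy, so an obscure item can be ranked too high and a popular one too low. A long tail contains a great many obscure items, and one has to check that their errors do not add up to a visible share of the data.

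Dyer and Owen (2011) meet this problem in their copula plot, whose axes are sorted by observed counts. Their main theoretical result is that the sorting is asymptotically accurate in the Zipf–Mandelbrot–Poisson model. Their Theorem 1 bounds the data that jump too high, and its companion, Theorem 2, bounds the data that slip too low. The purpose of this note is to prove that result as directly as possible.

The original proof is the only earlier one we know. For jumps, it extends a tail inequality of Shorack and Wellner (1986) to factorial moments and compares the resulting series with an integral. It then turns that integral into a Gamma function and applies the inequality of Gautschi (1959). Slips require another tail inequality and a second pass through the calculation. Lemma 3 of Dyer and Owen (2010) treats the tail of the Zipf–Poisson ensemble by the same route.

We use only the fact that a misplaced count is far from its mean, whichever way it has moved. For $X\sim\mathrm{Poi}(\lambda)$,

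$$\mathbb E\big(X(X-1-\lambda)^4\big)=\lambda^2+3\lambda^3. \tag{1}$$

The right side is summable over the entities, and so Markov's inequality finishes the proof. The ingredients are classical. Equation (1) comes from the Poisson size bias identity, familiar from Chen (1975) and surveyed by Arratia et al. (2019). Fourth moments play the same role in Cantelli's proof of the strong law of large numbers.

Section 2 states the ordering result and its consequences. Section 3 covers the other two theorems of Dyer and Owen (2011), which are independent of the ordering result. Section 4 has some closing remarks. The proofs are collected in the Appendix, where Section 5.1 contains the whole proof of the main theorem.

## 2 Proper ordering

Entity $i\ge1$ is observed $X_i\sim\mathrm{Poi}(N\theta_i)$ times. In the Zipf–Mandelbrot–Poisson ensemble the counts are independent and $\theta_i=(i+k)^{-\alpha}$, with $k>-1$ and $\alpha>1$. For thresholds $0<\sigma<\tau$, the normalized amounts of data that jump and slip are

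$$J(\tau,\sigma)=\frac1N\sum_{i:\,\theta_i<\sigma}X_i\mathbf 1_{X_i\ge N\tau}
\qquad\text{and}\qquad
S(\tau,\sigma)=\frac1N\sum_{i:\,\theta_i>\tau}X_i\mathbf 1_{X_i\le N\sigma}.$$

We usually omit the arguments. Theorems 1 and 2 of Dyer and Owen (2011) say that in this ensemble, for fixed $0<\sigma<\tau\le\theta_1$,

$$\mathbb E(J)\le\frac1N\frac{1}{\alpha\tau^{1/\alpha}}\frac{\tau}{\tau-\sigma}+o(N^{-1}),
\qquad
\mathbb E(S)\le\frac1N\frac{1}{\alpha\sigma^{1/\alpha}}\frac{\tau}{\tau-\sigma}+o(N^{-1}) \tag{2}$$

as $N\to\infty$. Both statements are contained in the following one.

**Theorem 1.** *Let $X_i\sim\mathrm{Poi}(N\theta_i)$, not necessarily independently, where $\theta_i>0$ and $\sum_i\theta_i^2<\infty$. Put $C_r=\sum_i\theta_i^r$. Let $0<\sigma<\tau$ and $\delta=\tau-\sigma$. If $N\delta>1$, then*

$$\mathbb E(J+S)\le\frac{C_2N+3C_3N^2}{(N\delta-1)^4}. \tag{3}$$

*Hence $\mathbb E(J+S)=O(N^{-2})$ for fixed $\theta_i$, $\sigma$ and $\tau$. In particular, (2) holds for every $k>-1$ and $\alpha>1$.*

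*Proof.* See Section 5.1. □

For fixed thresholds and $\epsilon>0$, it follows that $\mathbb P(J+S>\epsilon)=O(N^{-2})$. The proof bounds $J+S$ by a random variable that involves the thresholds only through their gap. Therefore (3) also holds for thresholds chosen from the data, provided that their gap is at least a nonrandom $\delta>1/N$.

### 2.1 Dependence on the parameters

Dyer and Owen point out that their bound is free of $k$, whereas $C_2$ and $C_3$ depend on it. A small addition to our proof removes that dependence.

**Proposition 1.** *In the Zipf–Mandelbrot–Poisson ensemble with $k>-1$ and $\alpha>1$, let $0<\sigma<\tau$ and $\delta=\tau-\sigma$. If $N\delta>1$, then*

$$\mathbb E(J+S)\le\big(1+2\tau^{-1/\alpha}\big)\frac{N\tau^2(1+3N\tau)}{(N\delta-1)^4}. \tag{4}$$

*Proof.* See Section 5.2. □

Because $\tau^{-1/\alpha}\le\max(1,1/\tau)$, the rate $O(N^{-2})$ for fixed thresholds is uniform in both $k$ and $\alpha$.

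### 2.2 Thresholds that move with the sample size

Dyer and Owen also consider the deep tail, taking $N\tau=1$ and $N\sigma=\eta<1$. No concentration argument is needed there. We drop the indicators from $J$, bound the largest remaining mean by $\sigma$, and compare the others with an integral:

$$\mathbb E(J)\le\sum_{i:\,\theta_i<\sigma}\theta_i\le\sigma+\int_{\sigma^{-1/\alpha}}^\infty x^{-\alpha}\,\mathrm dx=\sigma+\frac{\sigma^{1-1/\alpha}}{\alpha-1}.$$

With $\sigma=\eta/N$, this gives their rate $O(N^{1/\alpha-1})$.

They obtain that rate from an intermediate inequality, numbered (7) in the June 2011 version of their paper, which reads

$$\mathbb E(J)\le\frac{\tau N^{1/\alpha}}{N(\tau-\sigma)\alpha}\frac{\Gamma(N\tau-1/\alpha)}{\Gamma(N\tau)}.$$

We do not reprove it, because it can fail when the thresholds are close. Take $k=0$, $\alpha=2$, $N=4m^2$, $N\sigma=m^2+1$ and $N\tau=m^2+m$. As $m\to\infty$, the right side is asymptotic to $1/(4m)$. But $X_2\sim\mathrm{Poi}(m^2)$, so the central limit theorem gives

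$$\mathbb E(J)\ge\tau\,\mathbb P(X_2\ge m^2+m)\to\Phi(-1)/4>0,$$

where $\Phi$ is the standard normal distribution function. This example does not affect (2), where the thresholds are fixed.

## 3 Affinity models

The remaining theorems of Dyer and Owen (2011) describe the margins of two models for head-to-tail affinity. These also have brief proofs.

### 3.1 Saturation

Let $a,b>1$ and $c=1/(\zeta(a)\zeta(b))$. The model has latent counts $Y_{ij}\sim\mathrm{Poi}(Nci^{-a}j^{-b})$ for $i,j\ge1$, and records only $X_{ij}=\min(Y_{ij},1)$. Write $X_{i\bullet}=\sum_jX_{ij}$.

**Theorem 2** (Dyer and Owen, 2011, Theorem 3). *In the saturation model, with $A=Nci^{-a}$,*

$$(1+A)^{1/b}-1\le\mathbb E(X_{i\bullet})\le\min\big\{\Gamma(1-1/b)A^{1/b},\ Ni^{-a}/\zeta(a)\big\}.$$

*For fixed $N$, we have $\mathbb E(X_{i\bullet})\sim Ni^{-a}/\zeta(a)$ as $i\to\infty$. The column sums satisfy the same statements with $a$ and $b$ exchanged.*

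*Proof.* See Section 5.3. □

Here we keep the original comparison of a sum with an integral. The saving is modest: one antiderivative replaces a chain of integral estimates in the lower bound.

### 3.2 Bipartite preferential attachment

Let $0<p<1$ and $q=1-p$. At time $t=1$ the graph is one edge joining a row node to a column node. Each later step adds a row node with probability $p$ and a column node otherwise. The new node is joined to one node of the opposite type, chosen with probability proportional to degree. There are thus $t$ edges at time $t$. Let $M(d,t)$ be the number of row nodes of degree $d$ at that time, and put

$$\mu_d=\frac{p\,(d-1)!}{q\prod_{i=1}^d(i+1/q)}.$$

**Theorem 3.** *In this model, for every $t\ge1$,*

$$\mathbb E\sum_{d=1}^\infty\Big(\frac{M(d,t)}t-\mu_d\Big)^2\le\frac6t. \tag{5}$$

*Hence $M(d,t)/t\to\mu_d$ in mean and in probability as $t\to\infty$. Moreover, $\mu_d\sim(p/q)\Gamma(1+1/q)d^{-1-1/q}$ as $d\to\infty$. The column nodes satisfy the same statements with $p$ and $q$ exchanged.*

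*Proof.* See Section 5.4. □

This contains Theorem 4 of Dyer and Owen (2011). Following Bollobás et al. (2001), they find the limiting means by induction on $d$ and then apply the Azuma–Hoeffding inequality to a Doob martingale. Each margin is an instance of the model of Simon (1955), which Pachon et al. (2015) treat in the same two stages.

We handle the mean and the fluctuations together by expanding a squared error, in the manner of Robbins and Monro (1951). Stochastic recursions for degree distributions have been used before, for example by Hagberg and Wiuf (2006) and by Dereich and Ortgiese (2013).

## 4 Discussion

For fixed thresholds, the accuracy of the bulk ordering does not depend on a power law or on independence. Square summability of the $\theta_i$ is enough. The leading terms in (2) can also be deleted, since both expectations are $o(N^{-1})$.

The fourth power is the smallest even power that yields this conclusion by our argument. A square gives the bound $C_2N/(N\delta-1)^2$, which has the order in (2) but a different constant. The fourth power gains another factor of $N^{-1}$, so no constants need to be matched.

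## 5 Appendix: Proofs

The main theorem is proved in Section 5.1, which uses nothing from the later subsections.

### 5.1 Proof of Theorem 1

Let $X\sim\mathrm{Poi}(\lambda)$. Its fourth central moment is $\lambda+3\lambda^2$, and $n\,\mathbb P(X=n)=\lambda\,\mathbb P(X=n-1)$. Therefore

$$\mathbb E\big(X(X-1-\lambda)^4\big)=\lambda\,\mathbb E\big((X-\lambda)^4\big)=\lambda^2+3\lambda^3,$$

which is (1).

No entity contributes to both $J$ and $S$. One that contributes to either has $|X_i-N\theta_i|>N\delta$, and hence $|X_i-1-N\theta_i|>N\delta-1>0$. It follows that

$$J+S\le\frac1N\sum_{i=1}^\infty X_i\,\frac{(X_i-1-N\theta_i)^4}{(N\delta-1)^4}.$$

The terms are nonnegative, so we may take expectations one at a time. By (1),

$$\mathbb E(J+S)\le\frac1N\sum_{i=1}^\infty\frac{N^2\theta_i^2+3N^3\theta_i^3}{(N\delta-1)^4}=\frac{C_2N+3C_3N^2}{(N\delta-1)^4}.$$

This is $O(N^{-2})$ because $C_3\le C_2^{3/2}<\infty$.

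Finally, $\theta_i=(i+k)^{-\alpha}$ is square summable. So $\mathbb E(J)$ and $\mathbb E(S)$ are $o(N^{-1})$ in the Zipf–Mandelbrot–Poisson ensemble. This implies (2), whose leading terms are positive. □

### 5.2 Proof of Proposition 1

Write $\lambda_i=N\theta_i$ and $g(\lambda)=\lambda^2+3\lambda^3$. As above, the expected contribution of entity $i$ to $N(J+S)$ is at most $g(\lambda_i)/(N\delta-1)^4$.

We improve this when $\theta_i>\tau$. Such an entity contributes only if $X_i\le N\sigma\le\lambda_i\sigma/\tau$, and then $|X_i-1-\lambda_i|\ge\lambda_i\delta/\tau$. By (1), and because $g(\lambda)/\lambda^4$ is decreasing, its expected contribution is at most

$$\frac{g(\lambda_i)}{(\lambda_i\delta/\tau)^4}\le\frac{g(N\tau)}{(N\delta)^4}.$$

We may therefore replace every $\theta_i$ by $\min(\theta_i,\tau)$, which gives

$$\mathbb E(J+S)\le\frac{N(1+3N\tau)}{(N\delta-1)^4}\sum_{i=1}^\infty\min(\theta_i,\tau)^2.$$

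For $i\ge2$ we have $\theta_i\le(i-1)^{-\alpha}$. The last sum is thus at most

$$\tau^2+\int_0^\infty\min(x^{-\alpha},\tau)^2\,\mathrm dx=\tau^2+\frac{2\alpha}{2\alpha-1}\tau^{2-1/\alpha}\le\tau^2\big(1+2\tau^{-1/\alpha}\big).\qquad\square$$

### 5.3 Proof of Theorem 2

We have $\mathbb E(X_{i\bullet})=\sum_{j\ge1}f(j)$, where $f(y)=1-\exp(-Ay^{-b})$. For $0\le x\le A$, we have $(1-A)x\le1-e^{-x}\le x$. Hence

$$(1-A)A\zeta(b)\le\mathbb E(X_{i\bullet})\le A\zeta(b)=Ni^{-a}/\zeta(a).$$

This proves one upper bound. It also proves the asymptotic statement, since $A\to0$ as $i\to\infty$.

Because $f$ decreases, $\int_1^\infty f\le\mathbb E(X_{i\bullet})\le\int_0^\infty f$. If $W$ is a standard exponential variable, then $f(y)=\mathbb P((A/W)^{1/b}>y)$. The other upper bound follows from

$$\int_0^\infty f(y)\,\mathrm dy=A^{1/b}\,\mathbb E(W^{-1/b})=A^{1/b}\,\Gamma(1-1/b).$$

For the lower bound, let $h(y)=(y^b+A)^{1/b}-y$. Concavity of $x^{1/b}$ gives $0\le h(y)\le Ay^{1-b}/b$, so $h(y)\to0$ as $y\to\infty$. Also

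$$-h'(y)=1-(1+Ay^{-b})^{1/b-1}\le1-(1+Ay^{-b})^{-1}\le f(y).$$

Therefore $\int_1^\infty f\ge h(1)=(1+A)^{1/b}-1$. The column statements follow by symmetry. □

### 5.4 Proof of Theorem 3

Fix $K\ge1$ and work in $\mathbb R^K$ with the Euclidean norm. Let $e_1,\dots,e_K$ be the standard basis and set $e_{K+1}=0$. Define a linear map by $Be_d=d(e_d-e_{d+1})$. For $x\in\mathbb R^K$, with $x_{K+1}=0$,

$$\langle x,Bx\rangle=\sum_{d=1}^Kd\,x_d(x_d-x_{d+1})\ge\frac12\sum_{d=1}^Kd\,(x_d^2-x_{d+1}^2)=\frac12\|x\|^2\ge0. \tag{6}$$

Let $\mu=(\mu_1,\dots,\mu_K)$. The definition of $\mu_d$ gives $(1+q)\mu_1=p$, and $(1+qd)\mu_d=q(d-1)\mu_{d-1}$ for $d\ge2$. In vector form,

$$\mu+qB\mu=pe_1.$$

Adding the coordinates yields $\sum_{d\le K}\mu_d+qK\mu_K=p$, so $\|\mu\|\le1$.

Now let $V_t=(M(1,t),\dots,M(K,t))$, $R_t=V_t-t\mu$ and $\Delta_t=V_{t+1}-V_t$. Condition on the history $\mathcal F_t$ up to time $t$. Then $\Delta_t=e_1$ with probability $p$. For each $d\le K$, it equals $e_{d+1}-e_d$ with probability $qdM(d,t)/t$. Otherwise it is zero. Consequently

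$$\mathbb E(\Delta_t-\mu\mid\mathcal F_t)=pe_1-\mu-\frac qtBV_t=-\frac qtBR_t,$$

and $\|\Delta_t-\mu\|^2\le(\sqrt2+1)^2<6$. Since $R_{t+1}=R_t+\Delta_t-\mu$, expanding the square and using (6) gives

$$\mathbb E\big(\|R_{t+1}\|^2\mid\mathcal F_t\big)\le\|R_t\|^2-\frac{2q}t\langle R_t,BR_t\rangle+6\le\|R_t\|^2+6.$$

Initially $\|R_1\|^2=\|e_1-\mu\|^2\le4$, so $\mathbb E\|R_t\|^2\le6t$. Dividing by $t^2$ and letting $K\to\infty$ proves (5) by monotone convergence.

Stirling's formula gives

$$\mu_d=\frac pq\,\Gamma(1+1/q)\frac{\Gamma(d)}{\Gamma(d+1+1/q)}\sim\frac pq\,\Gamma(1+1/q)\,d^{-1-1/q}$$

as $d\to\infty$. Exchanging the two node types exchanges $p$ and $q$, which proves the column statements. □
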